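# A sharp density condition for fixed points of asymptotically regular mappings in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterates of an asymptotically regular mapping must satisfy a Lipschitz bound just below π/2 in order to force a fixed point. Let T be an asymptotically regular self-mapping of a nonempty bounded closed convex subset of a Hilbert space, and let k < π/2. We prove that T has a fixed point if Tⁿ is k-Lipschitzian for a set of exponents of positive upper Banach density. Conversely, there is an absolute constant κ < π/2 such that, for every sequence of exponents whose gaps tend to infinity, some asymptotically regular self-mapping of the unit ball of ℓ² has κ-Lipschitzian iterates along that sequence and no fixed point. Thus no sublinear number of such iterates suffices. Under uniform asymptotic regularity, any infinite set of exponents suffices. An application to common solutions of fixed point and variational inequality problems is included.

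## 1. Introduction

Many algorithms for variational inequalities with a fixed point constraint use the powers Tⁿ of a nonlinear mapping. Their analysis rests on two kinds of information: bounds on the Lipschitz constants of these powers, and the slowing down of the orbits of T. The existence of a solution is usually assumed as well. It is natural to ask how far the second kind of information can replace the first in guaranteeing that solutions exist.

In what follows H is a real Hilbert space, C ⊂ H is nonempty, closed and convex, P_C is the metric projection, and ℕ = {1, 2, …}. For T : C → C we write F(T) for the fixed point set and Lip(T) ∈ [0, ∞] for the least Lipschitz constant. For A : C → H we put

$$VI(C,A)=\{z\in C:\langle Az,y-z\rangle\ge 0\text{ for all }y\in C\}.$$

The mapping T is *asymptotically regular* [2] if ‖Tⁿ⁺¹x − Tⁿx‖ → 0 for each x ∈ C. It is *uniformly asymptotically regular* if this convergence is uniform on C.

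In 1973, Goebel and Kirk [3] proved that F(T) ≠ ∅ when C is bounded and supₙ Lip(Tⁿ) < √5/2. Lifshitz [7] raised the constant to √2, and Baillon [1] gave a fixed point free example with constant π/2. In 2026, Ma [9] proved that the theorem holds for every constant below π/2; see also [11].

For asymptotically regular mappings, the classical result needs a bound only along a subsequence of the iterates.

**Theorem 1.1** (Górnicki [4]; see also [10]). *Let C be bounded and let T : C → C be asymptotically regular. If* lim infₙ Lip(Tⁿ) < √2, *then F(T) ≠ ∅.*

Some bound is necessary, since Lin [8] found a uniformly asymptotically regular mapping without fixed points. In view of [9], one might expect Theorem 1.1 to hold with π/2 in place of √2.

Kumar, Osward and Sangago [6] studied an extragradient scheme for finding a point of F(T) ∩ VI(C, A), where T is asymptotically nonexpansive and asymptotically regular. Their regularity hypothesis is pointwise, but the derivation of their formula (3.18) applies it at points that vary with n, which calls for the uniform property. This led us to compare the strength of the two properties.

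In this paper we show that the expected extension of Theorem 1.1 is **true under uniform regularity and false under pointwise regularity**. In the pointwise case we also find the exact counting condition that restores it: the controlled iterates must have positive upper density (Corollary 3.4).

The existence proofs use the quarter-circle estimate underlying [9], together with the familiar iteration of weak cluster points (see [10]). The examples start from Baillon's formula. The main new ingredient is a conjugacy that lowers the Lipschitz constant at prescribed times.

## 2. Preliminaries

We collect the tools needed in Section 3.

**Definition 2.1.** A set E ⊂ ℕ has *positive upper Banach density* if, for some d > 0, there are arbitrarily long intervals I ⊂ ℕ with #(E ∩ I) ≥ d·#I. An infinite set E = {m₁ < m₂ < ⋯} has *divergent gaps* if m_{j+1} − m_j → ∞.

A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative. The derivative vanishes almost everywhere on any given level set. We use these standard facts without further mention. Note also that every periodic point of an asymptotically regular mapping is fixed.

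**Lemma 2.2** (compare [9]). *If Γ : [0,1] → H is λ-Lipschitzian and ‖Γ(t)‖ ≥ ρ > 0 for all t, then the angle between Γ(0) and Γ(1) is at most λ/ρ.*

*Proof.* The curve Γ/‖Γ‖ lies on the unit sphere and has speed at most λ/ρ. ∎

We regard ℓ² = ℓ²(ℕ) as a subspace of ℓ²(ℕ ∪ {0}), with basis e₀, e₁, …. The vector $x_{\le u}$ is obtained from x by setting the coordinates beyond u to zero. Put

$$\Sigma=\{b\in\ell^2(\mathbb N\cup\{0\}):b\ge0,\ \|b\|=1\},\qquad D=\{x\in\ell^2:x\ge0,\ \|x\|\le1\}.$$

Let Y₁, Y₂, … be independent, identically distributed random variables in ℕ, taking every value with positive probability. Put

$$Z_n=\max(Y_1,\dots,Y_n),\qquad p^{(n)}_{ju}=\mathbb P(\max(j,Z_n)=u).$$

Define R : Σ → Σ ∩ ℓ² by $(Rb)_u^2=\sum_jp^{(1)}_{ju}b_j^2$. Then

$$(R^nb)_u^2=\sum_jp^{(n)}_{ju}b_j^2 .$$

We write gₙ = Rⁿe₀ and, for ω ∈ Σ,

$$o_n(\omega)=\sum_u\min\{(g_n)_u^2,(R^n\omega)_u^2\}.$$

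The nonexpansiveness in the next lemma is the classical contraction of the Hellinger distance by a Markov kernel.

**Lemma 2.3.** *For b, b′, ω ∈ Σ and n, u ∈ ℕ the following hold.*

(i) *R is nonexpansive, and*

$$\|(R^nb)_{\le u}\|=\|(g_n)_{\le u}\|\,\|b_{\le u}\|,\qquad \|(R^nb-R^nb')_{\le u}\|\le\|(g_n)_{\le u}\|\,\|b-b'\|.$$

(ii) *‖Rⁿ⁺¹b − Rⁿb‖² ≤ 2/(n+1), ‖Rⁿb − gₙ‖ → 0, and Rⁿb ⇀ 0.*

(iii) *oₙ(ω) is nondecreasing in n, and ‖Rⁿω − ω‖² ≤ 2oₙ(ω).*

*Proof.* The triangle inequality for a weighted ℓ² norm gives

$$|(R^nb)_v-(R^nb')_v|^2\le\sum_jp^{(n)}_{jv}(b_j-b'_j)^2.$$

The sum $\sum_{v\le u}p^{(n)}_{jv}$ equals ℙ(Zₙ ≤ u) when j ≤ u, and zero otherwise. This proves (i).

If random variables X and X′ have laws $(b_u^2)$ and $(b_u'^2)$, then

$$\|b-b'\|^2\le\sum_u|b_u^2-b_u'^2|\le2\,\mathbb P(X\ne X').\tag{2.1}$$

When X is independent of the Y_i, the vector Rⁿb corresponds to max(X, Zₙ). Now (ii) follows from ℙ(Y_{n+1} > Zₙ) ≤ 1/(n+1) and the almost sure convergence Zₙ → ∞.

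The number 1 − oₙ(ω) is a total variation distance, which a Markov kernel cannot increase. Finally, if X has law $(\omega_u^2)$, then

$$\mathbb P(Z_n=u>X)\le\min\{(g_n)_u^2,(R^n\omega)_u^2\}.$$

Summing over u and applying (2.1) proves (iii). ∎

**Lemma 2.4.** *Let E have divergent gaps. One can choose integers 0 = N₀ < N₁ < ⋯ and the law of Y₁ so that:*

(i) *every integer belongs to at most three of the sets* $E_u=\{m+i:m\in E,\ N_{u-1}<i\le N_u\}$;

(ii) *(gₙ)ᵤ ≥ 1/2 whenever* $N_{u-1}<n\le N_u$;

(iii) lim supₙ ‖gₙ‖_∞ = 1.

*Proof.* Put N₁ = 1. Choose $N_{u+1}\ge16u^2N_u$ so large that distinct elements of E exceeding $N_{u+1}-N_u$ differ by at least Nᵤ.

Suppose $N_{u+1}<j\le N_{u+2}$ with u ≥ 1. Then j has at most one representation m + i with m ∈ E and 1 ≤ i ≤ Nᵤ, and j ∉ E_v for v > u + 2. An integer j ≤ N₂ can belong only to E₁ and E₂. This gives (i).

Set $\mathbb P(Y_1\le u)=2^{-1/N_u}$. Then

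$$(g_n)_u^2=2^{-n/N_u}-2^{-n/N_{u-1}},$$

with the last term omitted for u = 1. Assertion (ii) is clear for u = 1. For u ≥ 2, the difference is at least 1/2 − 1/4 if $2N_{u-1}\le n\le N_u$, and at least $2^{-1/8}-1/2$ if $N_{u-1}<n<2N_{u-1}$. This gives (ii).

For n = uNᵤ we have $(g_n)_{u+1}^2\ge2^{-1/(16u)}-2^{-u}\to1$, which gives (iii). ∎

Finally, let θ : [0,1] → [0, π/2] be an increasing C¹ bijection. Following Baillon [1], define B : D → Σ by

$$B(t\omega)=\cos\theta(t)\,e_0+\sin\theta(t)\,\omega\qquad(0\le t\le1,\ \omega\in\Sigma\cap\ell^2).$$

This mapping is the identity on Σ ∩ ℓ². Along a Lipschitz curve x = tω with t > 0, write $\dot x=\dot t\omega+v$ with v ⊥ ω. For b = Bx we obtain

$$\dot b=\theta'\dot t\,(-\sin\theta\,e_0+\cos\theta\,\omega)+\frac{\sin\theta}{t}v,\qquad \|\dot b\|^2=\theta'^2\dot t^2+\frac{\sin^2\theta}{t^2}\|v\|^2.\tag{2.2}$$

In particular, Lip(B) ≤ max θ′.

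## 3. Main results

We begin with the existence theorem. Continuity of T itself is not assumed.

**Theorem 3.1.** *Let C be bounded, let T : C → C, let k < π/2, and put E = {n :* Lip(Tⁿ) *≤ k}. Then T has a fixed point under either of the following conditions:*

(i) *T is asymptotically regular and E has positive upper Banach density;*

(ii) *T is uniformly asymptotically regular and E is infinite.*

*Proof.* Put q = 2k/π < 1.

(i) Choose d > 0 so that E has relative density at least 2d in arbitrarily long intervals. Call an interval I *good* if #(E ∩ I) ≥ d·#I. Subdividing these long intervals shows that good intervals of any prescribed length occur arbitrarily far out. For z ∈ C define

$$\rho_l(z)^2=\inf\Big\{\frac1{\#(E\cap I)}\sum_{n\in E\cap I}\|T^ny-z\|^2:\ y\in C,\ I\text{ good},\ \#I\ge l\Big\}.$$

The numbers ρ_l(z) increase to a limit ρ(z) ≤ diam C.

Fix z. By asymptotic regularity there are good intervals I_l of length l, with min I_l → ∞, such that diam{Tⁱz : i ∈ I_l} ≤ 1/l. Choose i_l ∈ E ∩ I_l and put $a_l=T^{i_l}z$. Restrict l to a subsequence along which a_l ⇀ z′ ∈ C. We claim that

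$$\rho(z')\le q\rho(z),\qquad \sup_{i\in E}\|T^iz'-z'\|\le k^2\rho(z).\tag{3.1}$$

Choose y_ν ∈ C and good intervals J_ν, with #J_ν → ∞, such that the mean of ‖Tⁿy_ν − z‖² over E ∩ J_ν tends to ρ(z)². All limits in ν will be taken along a fixed free ultrafilter. Consider the positive quadratic form

$$Q(x)=\lim_\nu\frac1{\#J_\nu}\sum_{m\in J_\nu}\langle x,T^my_\nu-z'\rangle^2 .$$

By Bessel's inequality its trace is at most (diam C)². The associated operator is therefore compact, and Q(a_l − z′) → 0.

In the space of H-valued functions on (E ∩ I_l) × (E ∩ J_ν), with the normalized L² norm, consider the curve

$$\Gamma(t)(i,n)=T^i\big((1-t)z+tT^ny_\nu\big)-z' .$$

For fixed l, the limit in ν of its Lipschitz constant is at most kρ(z). Applying the definition of ρ_l for each fixed n gives ‖Γ(t)‖ ≥ ρ_l(z′).

Translating J_ν by a fixed i does not change the limit defining Q. Since J_ν is good, the Cauchy–Schwarz inequality yields

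$$\lim_\nu|\langle\Gamma(0),\Gamma(1)\rangle|\le\frac{\operatorname{diam}C}{l}+\Big(\frac{Q(a_l-z')}{d}\Big)^{1/2},$$

and the right side tends to zero with l. If ρ(z′) > 0, the angle between the endpoints thus tends to π/2, and Lemma 2.2 gives the first inequality in (3.1). If ρ(z′) = 0, that inequality is trivial.

Moreover, ‖Γ(0)‖² ≤ ‖Γ(0) − Γ(1)‖² + 2⟨Γ(0), Γ(1)⟩, so lim sup ‖a_l − z′‖ ≤ kρ(z). For fixed i ∈ E we have Tⁱa_l − a_l → 0, and hence

$$\|T^iz'-z'\|\le\liminf_l\|T^iz'-T^ia_l\|\le k^2\rho(z).$$

This proves (3.1).

Now iterate, setting z_{j+1} = z_j′. Then ρ(z_j) ≤ qʲρ(z₀). The point z_{j+2} is a weak limit of points Tⁱz_{j+1} with i ∈ E, so ‖z_{j+2} − z_{j+1}‖ ≤ k²ρ(z_j). Hence z_j converges strongly to some p ∈ C. By (3.1), Tⁱp = p for i ∈ E. Thus p is periodic, and therefore fixed.

(ii) This time put ρₙ(x) = dist(x, Tⁿ(C)) and ρ = lim ρₙ. Given x ∈ C, choose $a_l\in T^l(C)$ with ‖a_l − x‖ → ρ(x). Along a subsequence, a_l ⇀ x′ ∈ C, and

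$$\lim_l\|a_l-x'\|^2+\|x'-x\|^2=\rho(x)^2 .$$

Fix n ∈ E. Uniform regularity gives Tⁿa_l − a_l → 0. Hence the inner product of the endpoints of the curve

$$t\mapsto T^n\big((1-t)x'+ta_l\big)-x'$$

tends to zero. This curve stays at distance at least ρₙ(x′) from the origin, so Lemma 2.2 gives ρₙ(x′) ≤ qρ(x). Consequently ρ(x′) ≤ qρ(x) and ‖x′ − x‖ ≤ ρ(x).

Iterating produces a Cauchy sequence. Since ρ is 1-Lipschitzian, its limit p satisfies ρ(p) = 0. Take $a_l\in T^l(C)$ with a_l → p. For n ∈ E we get Tⁿp = lim Tⁿa_l = p, so p is fixed. ∎

The constant π/2 is optimal in both parts.

**Example 3.2.** Take θ(t) = πt/2 and T₀ = RB : D → D. Then T₀ⁿ = RⁿB. By Lemma 2.3, T₀ is uniformly asymptotically regular and Lip(T₀ⁿ) ≤ π/2 for every n. After the first step, each orbit consists of unit vectors tending weakly to zero. Hence F(T₀) = ∅.

We now modify this example to go below π/2 along a prescribed set E with divergent gaps. We attach a small clock to each point. At the times in E, the clock pushes the image slightly inside the sphere, which shortens the quarter-circles responsible for the constant π/2. Undoing this push makes later iterates expand, so a second correction is added to cancel that expansion. Along each individual orbit the clock fades away.

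Put K = π/2 and choose R and Eᵤ by Lemma 2.4. Let γ > 0 be a sufficiently small absolute constant. Every O(·) below has an absolute constant, independent of γ, E and n. Set

$$\eta=\gamma^3,\qquad\sigma=\gamma^4,\qquad M=\gamma^6,\qquad\delta=\sigma M=\gamma^{10},$$

and, for 0 ≤ t ≤ 1,

$$\varphi(t)=(1-20|t-\tfrac12|)_+,\qquad \mu(t)=\Big(1-\frac{1-t}{\eta}\Big)_+,$$

$$a(t)=\frac{\eta}{1-t+\eta},\qquad s(t)=\delta\Big(1+\frac{a(t)^2}{\eta}\Big).$$

Define the profile of B by θ(0) = 0 and

$$\theta'(t)=K\big(1+\tfrac12\delta\varphi(t)\big)-c\,s(t),\qquad c=\frac{K/40}{1+(1+\eta)^{-1}}>\frac1{60}.\tag{3.2}$$

Since ∫φ = 1/20 and ∫a²/η = 1/(1+η), we have θ(1) = K. Also θ′ = K + O(γ⁷). Using 1 + a²/η ≥ 2a/√η, we record that

$$\delta a+\gamma\delta a^2/\eta+\sigma^2a^2+M^2+\delta^2/\eta^2=O(\gamma s).\tag{3.3}$$

Let W = {w ∈ ℓ² : ‖w‖ ≤ M}, let L be the right shift, and let Π_ρ be the projection onto the ball of radius ρ about zero. Note that

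$$\|\Pi_\rho w-\Pi_{\rho'}w'\|\le\|w-w'\|+|\rho-\rho'|.$$

For x ∈ D put r(x) = M min{1, 10(1 − ‖x‖_∞)}. Given (ξ, w) ∈ ℓ² × W, we always write x = P_Dξ, t = ‖x‖ and b = Bx. Define

$$U(\xi,w)=\big(Rb,\ \Pi_{r(Rb)}(Lw+M\varphi(t)e_1)\big).$$

Since ‖Rb‖ = 1 and φ(1) = 0, induction gives $U^n(\xi,w)=(z,\bar w)$, where

$$z=R^nb,\qquad\bar w=\Pi_\rho\big(L^nw+M\varphi(t)e_n\big),\qquad\rho=\min_{1\le i\le n}r(R^ib).\tag{3.4}$$

Let p(w) and qᵤ(w) be the norms of the restrictions of w to E and to Eᵤ, respectively. By Lemma 2.4(i), the mapping q = (qᵤ)ᵤ : ℓ² → ℓ² is √3-Lipschitzian. This is the only use of the gap condition. Define

$$G(x,w)=11\sum_{u\ge1}q_u(w)\Big(1-\frac{\|x_{\le u}\|}{2\eta}\Big)_+e_u,$$

$$V(\xi,w)=\mu(t)\big(G(x,\hat w)-p(\hat w)x\big),\qquad\hat w=\Pi_{r(x)}w.$$

We have ‖V‖ = O(M) and Lip(V) = O(1 + M/η) = O(1). By the contraction principle,

$$\Psi(\xi,w)=(\xi+\sigma V(\xi,w),\,w)$$

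is a bi-Lipschitz bijection of ℓ² × W, where the product carries the Hilbert norm. Finally, put

$$T=\Psi U\Psi^{-1}.\tag{3.5}$$

**Theorem 3.3.** *There is an absolute constant κ < π/2 with the following property. For every E ⊂ ℕ with divergent gaps, the closed unit ball of ℓ² admits an asymptotically regular self-mapping T without fixed points such that*

$$\operatorname{Lip}(T^n)\le\kappa\quad(n\in E),\qquad\operatorname{Lip}(T^n)\le2\quad(n\in\mathbb N).$$

*Proof.* It suffices to prove these properties for (3.5). Indeed, its range lies in C₀ = {‖y‖ ≤ 2} × W, and $(TP_{C_0})^n=T^nP_{C_0}$. We may therefore restrict $TP_{C_0}$ to the ball of radius 3 in ℓ² ⊕ ℓ² ≅ ℓ² and rescale.

By Lemmas 2.3(ii) and 2.4(iii), the radius ρ in (3.4) tends to zero as n → ∞, for each starting point. Together with Lemma 2.3(ii), this shows that U is asymptotically regular. It has no fixed point, because ‖Rⁿb‖ = 1 and Rⁿb ⇀ 0. Both properties pass to T.

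To estimate Lip(Tⁿ), let (y, w) run along a segment in ℓ² × W. Put (ξ, w) = Ψ⁻¹(y, w), use the notation (3.4), and write $T^n(y,w)=(\bar y,\bar w)$. Since ‖z‖ = 1 and $\|\bar w\|\le r(z)$,

$$\bar y=(1-\sigma\bar p)z+\sigma\bar G,\qquad\text{where }\bar p=p(\bar w),\quad\bar G=G(z,\bar w).\tag{3.6}$$

All these quantities are Lipschitz curves. Dots denote their derivatives, and the estimates below hold almost everywhere.

If $\dot\xi=\dot w=0$, all the derivatives vanish. Otherwise we rescale and orient the parameter at the point under consideration so that

$$\|\dot\xi\|^2+\|\dot w\|^2=1,\qquad\dot t\ge0 .$$

The definitions give

$$\|\dot{\bar w}\|\le\|\dot w\|+O(M),\qquad\|\dot y-\dot\xi\|+\|\dot{\bar y}-\dot z\|=O(\sigma).\tag{3.7}$$

As $\|\dot z\|\le\|\dot b\|$, it follows that Lip(Tⁿ) ≤ K + O(γ⁴) ≤ 2 for every n.

Now let n ∈ E. We shall prove that

$$\Delta:=\|\dot{\bar y}\|^2+\|\dot{\bar w}\|^2-K^2\big(\|\dot y\|^2+\|\dot w\|^2\big)\le-\frac{\delta}{240}.\tag{3.8}$$

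Since $\|\dot y\|^2+\|\dot w\|^2\le2$, this gives the theorem with κ² = K² − δ/480.

**Step 1. Reduction to almost extremal directions.** By (3.7),

$$\Delta\le\|\dot z\|^2+\|\dot w\|^2-K^2+O(\gamma^4).$$

So (3.8) holds unless

$$\|\dot z\|^2+\|\dot w\|^2>K^2-\gamma^2,\tag{3.9}$$

which we assume from now on. Almost everywhere on {t = 0} and {t = 1}, the left side is at most 1. Hence 0 < t < 1.

Write x = tω and $\dot x=\dot t\omega+v$ as in (2.2). Put g = gₙ and h = Rⁿω; from here on gᵤ denotes the u-th coordinate of g. Let z′ be the derivative of Rⁿ(cos θ e₀ + sin θ ω) with respect to θ. For u ≥ 1,

$$z_u^2=\cos^2\theta\,g_u^2+\sin^2\theta\,h_u^2>0,\qquad z'_u=\sin\theta\cos\theta\,\frac{h_u^2-g_u^2}{z_u}.\tag{3.10}$$

A direct calculation gives $(z'_u)^2=\sin^2\theta\,g_u^2+\cos^2\theta\,h_u^2-g_u^2h_u^2/z_u^2$. Therefore

$$1-\|z'\|^2=\sum_u\frac{g_u^2h_u^2}{z_u^2}\ge o_n(\omega).\tag{3.11}$$

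We have $\dot z=J\dot b$, where $(Jf)_u=z_u^{-1}\sum_jp^{(n)}_{ju}b_jf_j$. By Cauchy–Schwarz, $\|(Jf)_{\le u}\|\le\|g_{\le u}\|\|f\|$. Thus ‖J‖ ≤ 1, and (2.2) gives

$$\dot z=\theta'\dot t\,z'+\zeta,\qquad\|\zeta_{\le u}\|\le2\|g_{\le u}\|\,\|v\|.\tag{3.12}$$

Suppose that t ≥ 1/4. Then (sin θ)/t ≤ 1.55 < K. From (2.2) and (3.9),

$$K^2-\gamma^2<\theta'^2\dot t^2+1.55^2(1-\dot t^2),$$

so $1-\dot t^2=O(\gamma^2)$. Firm nonexpansiveness of P_D gives $\|\dot x\|^2+\|\dot\xi-\dot x\|^2\le\|\dot\xi\|^2$. Hence

$$\|v\|+\|\dot\xi-\omega\|=O(\gamma)\qquad(t\ge\tfrac14).\tag{3.13}$$

The function N(f) = (‖f‖² − ‖Jf‖²)^{1/2} is a seminorm with N(f) ≤ ‖f‖. Since $\|\dot b\|^2+\|\dot w\|^2\le K^2+O(\gamma^7)$, inequality (3.9) gives $N(\dot b)=O(\gamma)$. By (2.2) and (3.13), N(−sin θ e₀ + cos θ ω) = O(γ). The square of this number is 1 − ‖z′‖². Thus (3.11) and Lemma 2.3(iii) yield

$$o_i(\omega)\le\sum_u\frac{g_u^2h_u^2}{z_u^2}=O(\gamma^2)\qquad(1\le i\le n,\ t\ge\tfrac14).\tag{3.14}$$

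**Step 2. The gain.** We show that

$$(1-\sigma\bar p)\|\dot z\|\le(K-cs/2)\|\dot\xi\|.\tag{3.15}$$

If φ(t) > 0, then cos²θ and sin²θ are both at most 0.6. By (3.14),

$$\|R^ib\|_\infty^2\le0.6+o_i(\omega)\le0.81\qquad(1\le i\le n),$$

so ρ = M. The vector projected in (3.4) has norm at most 2M, and its n-th coordinate is Mφ(t). Since n ∈ E, we obtain $\bar p\ge M\varphi(t)/2$. This inequality is trivial when φ(t) = 0. In either case, (3.2) gives

$$(1-\sigma\bar p)\theta'\le K-cs/2 .$$

We also have (sin θ)/t ≤ K − cs/2. For t ≥ 1/4 this follows from the bound 1.55. For t < 1/4 it follows from θ(t)/t ≤ K − cδ and s ≤ 2δ. Now (2.2) proves (3.15).

**Step 3. The correction at the output.** Write $\nu_u=\|z_{\le u}\|$ and $\bar q_u=q_u(\bar w)$. The set 𝒜 = {u ≥ 1 : νᵤ < 2η} is a finite initial segment of ℕ. The coordinates of $\dot{\bar G}$ vanish outside 𝒜, while for u ∈ 𝒜,

$$\dot{\bar G}_u=11\,\dot{\bar q}_u\Big(1-\frac{\nu_u}{2\eta}\Big)-\frac{11}{2\eta}\bar q_u\dot\nu_u .$$

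We have $\nu_u\ge\|g_{\le u}\|\cos\theta$, cos θ ≥ (1 − t)/2 and ‖g‖ = 1. Hence

$$\|g_{\le u}\|=O(a),\qquad|\dot\nu_u|\le\|\dot z_{\le u}\|=O(a)\qquad(u\in\mathcal A).\tag{3.16}$$

Also $\|\bar q\|=O(M)$ and $\|\dot{\bar q}\|+|\dot{\bar p}|=O(\|\dot w\|+M)$. Put

$$\mathcal E=\gamma s+\sigma a\|\dot w\|+\sigma^2\|\dot w\|^2 .$$

Differentiate (3.6) and use $\langle z,\dot z\rangle=0$. With (3.3) and (3.16), this gives

$$\begin{aligned}\|\dot{\bar y}\|^2&=(1-\sigma\bar p)^2\|\dot z\|^2+2\sigma(1-\sigma\bar p)\langle\dot z,\dot{\bar G}\rangle+\sigma^2\|\dot{\bar G}-\dot{\bar p}z\|^2\\&=(1-\sigma\bar p)^2\|\dot z\|^2-\frac{11\sigma(1-\sigma\bar p)}{\eta}\sum_{u\in\mathcal A}\bar q_u\dot z_u\dot\nu_u+O(\mathcal E).\end{aligned}\tag{3.17}$$

We claim that, for every 𝒜′ ⊂ 𝒜,

$$\frac\sigma\eta\sum_{u\in\mathcal A'}\bar q_u\dot z_u\dot\nu_u\ge-O(\gamma s).\tag{3.18}$$

If t < 1/4, then a = O(η). By (3.16), the left side has absolute value O(δa²/η) = O(δη), which suffices.

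Let t ≥ 1/4. By (3.10), z′ᵤ ≤ zᵤ cot θ. Together with (3.12), (3.13) and (3.16), this shows that the positive part of $(\dot z_u)_{u\in\mathcal A}$ has norm O(η + γa). Next, Lemma 2.3(i) gives

$$\langle z_{\le u},z'\rangle=\sin\theta\cos\theta\,\big(\|h_{\le u}\|^2-\|g_{\le u}\|^2\big)\le0.\tag{3.19}$$

Hence $\dot\nu_u=\langle z_{\le u},\dot z\rangle/\nu_u\le O(\gamma a)$ on 𝒜. Since

$$\dot z_u\dot\nu_u\ge-(\dot z_u)_+|\dot\nu_u|-|\dot z_u|(\dot\nu_u)_+,$$

Cauchy–Schwarz bounds the left side of (3.18) from below by −O(δa + γδa²/η). The claim follows from (3.3).

**Step 4. Cancellation of the correction at the input.** We prove that

$$\|\dot{\bar y}\|^2-K^2\|\dot y\|^2\le(1-\sigma\bar p)^2\|\dot z\|^2-K^2\|\dot\xi\|^2+O(\mathcal E).\tag{3.20}$$

If t ≤ 1 − η, then V = 0 and $\dot y=\dot\xi$, so (3.17) and (3.18) suffice.

Let t > 1 − η. Then a ≥ 1/2, so that $\gamma\delta/\eta+\sigma\|\dot w\|=O(\mathcal E)$. With $\hat p=p(\hat w)$ and $\hat G=G(x,\hat w)$,

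$$\dot V=\frac{\dot t}{\eta}(\hat G-\hat px)+\mu(t)\big(\dot{\hat G}-\dot{\hat p}x-\hat p\dot x\big).$$

Whenever $\|x_{\le u}\|<2\eta$, (3.13) gives $\|\dot x_{\le u}\|=O(\gamma)$. So the second term has norm $O(\|\dot w\|+\gamma M/\eta)$.

Both $\hat G$ and ω are nonnegative vectors, so (3.13) also gives $\langle\dot\xi,\hat G\rangle\ge-O(\gamma M)$. Since $0\le\dot t\le1$ and $\langle\dot\xi,x\rangle\le1$, we conclude that

$$\|\dot y\|^2\ge\|\dot\xi\|^2+2\sigma\langle\dot\xi,\dot V\rangle\ge\|\dot\xi\|^2-\frac{2\sigma\hat p}{\eta}-O(\mathcal E).\tag{3.21}$$

A single term of the sum in (3.17) compensates for this loss. Choose u with $N_{u-1}<n\le N_u$, so that gᵤ ≥ 1/2. By (3.14), hᵤ = O(γ)zᵤ. Since zᵤ ≤ cos θ + hᵤ, it follows that hᵤ = O(γ) cos θ.

The definition of R gives $h_u\ge g_u\|\omega_{\le u}\|$. Hence $\|h_{\le u}\|\le\|\omega_{\le u}\|=O(\gamma)\cos\theta$, and

$$z_u=(g_u+O(\gamma))\cos\theta,\qquad\nu_u=(\|g_{\le u}\|+O(\gamma))\cos\theta .$$

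As cos θ ≤ Kη, we have u ∈ 𝒜. Moreover, (3.10), (3.12) and (3.19) give

$$\dot z_u=-Kg_u+O(\gamma),\qquad\dot\nu_u=-K\|g_{\le u}\|+O(\gamma).$$

Thus $\dot z_u\dot\nu_u\ge K^2/5$.

It remains to bound $\bar q_u$ from below. By Lemma 2.3 and (3.14), for 1 ≤ i ≤ n,

$$\|R^ib-x\|\le\|b-\omega\|+\|R^i\omega-\omega\|+\|\omega-x\|=O(\gamma).$$

Therefore |ρ − r(x)| = O(γM). Since φ(t) = 0 and E + n ⊂ Eᵤ, formula (3.4) gives

$$\bar q_u\ge p(\Pi_\rho w)\ge\hat p-O(\gamma M).$$

Apply (3.18) to 𝒜 ∖ {u} and use $11(1-\sigma\bar p)\ge10$. We obtain

$$\frac{11\sigma(1-\sigma\bar p)}{\eta}\sum_{j\in\mathcal A}\bar q_j\dot z_j\dot\nu_j\ge\frac{2K^2\sigma\hat p}{\eta}-O(\mathcal E).$$

Combining this with (3.17) and (3.21) proves (3.20).

**Step 5. Conclusion.** By (3.7), $\|\dot{\bar w}\|^2\le2\|\dot w\|^2+O(M^2)$. Hence (3.3), (3.15) and (3.20) give

$$\Delta\le-\frac{cs}{2}\|\dot\xi\|^2-(K^2-2)\|\dot w\|^2+O(\mathcal E).$$

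By Young's inequality and (3.3), the last term is at most $\frac15\|\dot w\|^2+O(\gamma s)$ for small γ. Since K² − 2 − 1/5 > 1/4 > cs/2, we arrive at

$$\Delta\le-\frac{cs}{2}+O(\gamma s)\le-\frac{cs}{4}\le-\frac{\delta}{240}.$$

This is (3.8). ∎

Together, Theorems 3.1 and 3.3 give the exact counting condition.

**Corollary 3.4.** *Let κ ≤ k < π/2 and ψ : ℕ → [0, ∞). The following are equivalent.*

(i) *Every asymptotically regular self-mapping T of a nonempty bounded closed convex subset of a Hilbert space has a fixed point, provided that*

$$\#\{n\le N:\operatorname{Lip}(T^n)\le k\}\ge\psi(N)\quad\text{for all large }N.$$

(ii) lim sup ψ(N)/N > 0.

*Proof.* Theorem 3.1(i) shows that (ii) implies (i).

Suppose that ψ(N)/N → 0. Choose integers L₁ < L₂ < ⋯ with ψ(N) ≤ N/j for N ≥ L_j. Put m₁ = 1 and m_{i+1} = m_i + j, where j is the largest index with L_j ≤ m_i, or j = 1 if there is none.

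The set E = {m_i} has divergent gaps. For L_j ≤ N < L_{j+1} we have #(E ∩ [1, N]) ≥ N/j ≥ ψ(N). By Theorem 3.3, statement (i) fails. ∎

**Remark 3.5.** Consider the largest constant that can replace √2 in Theorem 1.1. For uniformly asymptotically regular mappings it is exactly π/2, by Theorem 3.1(ii) and Example 3.2. For asymptotically regular mappings it lies in [√2, κ], so it is strictly smaller. We have not determined its value, and the κ produced above is very close to π/2. Corollary 3.4 settles conditions on the number of controlled iterates; it does not classify individual sets of density zero.

## 4. Applications

We first give conditions under which the common solution problem considered in [6] is solvable, without assuming that T is asymptotically nonexpansive.

**Theorem 4.1.** *Let C be bounded and let A : C → H be monotone and continuous. Let T : C → C satisfy condition* (i) *or* (ii) *of Theorem 3.1 for some k < π/2. If T maps VI(C, A) into itself, then*

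$$F(T)\cap VI(C,A)\ne\emptyset .$$

*The invariance holds, in particular, if T commutes with P_C(I − λA) for some λ > 0.*

*Proof.* For a continuous monotone operator on a nonempty bounded closed convex set, VI(C, A) is nonempty, closed and convex [5, Chapter III]. Apply Theorem 3.1 to the restriction of T to this set. The last assertion follows from VI(C, A) = F(P_C(I − λA)). ∎

Taking A = 0 shows that the constant π/2 and the counting condition of Corollary 3.4 are sharp here as well.

The next result requires the Lipschitz bound only on average.

**Theorem 4.2.** *Let C be bounded and let T : C → C be asymptotically regular. If*

$$\liminf_{N\to\infty}\ \inf_{m\ge0}\ \frac1N\sum_{n=m+1}^{m+N}\operatorname{Lip}(T^n)<\frac\pi2,$$

*then F(T) ≠ ∅. The constant π/2 is optimal.*

*Proof.* Choose k′ < k < π/2 such that the average is at most k′ on arbitrarily long intervals. On each such interval, a proportion at least 1 − k′/k of the exponents satisfy Lip(Tⁿ) ≤ k. Theorem 3.1(i) applies, and Example 3.2 gives optimality. ∎
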